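# Exact Hessians in Interior-Point and SQP Methods: A Polynomial Counterexample to Global Convergence and an ℓ₂-Penalty Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence theorems for interior-point and SQP methods usually assume bounded Hessians. If the Hessian of the Lagrangian is evaluated at the latest Newton multipliers, this is an assumption on those multipliers, and we show that it hides a real failure. We give four polynomial equations in five variables whose Jacobian has full rank everywhere. For every $C^2$ objective, the Newton iteration accumulates at the same two feasible points from an open set of primal-dual starting points. For a suitable strongly convex quadratic objective neither point is stationary, yet every full step has the correct inertia and passes the usual exact penalty, augmented Lagrangian, filter and funnel tests. The ℓ₂-penalty method of Chen and Goldfarb can also fail with exact Hessians. We modify its tests and prove global convergence for bounded primal iterates, with no bound on the Hessians or the equality multipliers. If the data are analytic, the starting point violates the equalities and the penalty parameter stays bounded, then the whole inner sequence converges to a KKT point of the barrier subproblem, without any constraint qualification.

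**Key words.** nonlinear programming, interior-point method, SQP, exact Hessian, filter method, global convergence

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C51, 90C55

## 1. Introduction

We study Newton-type methods for

$$\text{(NP)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad c(x)\ge 0,\ \ g(x)=0,$$

where $x\in\mathbb R^n$, $c(x)\in\mathbb R^m$ and $g(x)\in\mathbb R^p$. Interior-point methods (IPMs) treat (NP) through the subproblems

$$(\mathrm{FP}_\mu)\qquad \text{minimize } \varphi_\mu(x)=f(x)-\mu\sum_i\ln c_i(x)\quad\text{subject to}\quad c(x)>0,\ \ g(x)=0 .$$

Chen and Goldfarb [8] sought a convergence theory free of hypotheses on the multiplier estimates. They kept one customary hypothesis, their A4: *the Hessian estimates are bounded*. Their experiments, like many solvers, use the exact Hessian of the Lagrangian. The argument then becomes circular. The multipliers are bounded near regular points because the Hessians are, and the Hessians are bounded because the multipliers are.

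We ask whether this circle can be broken, and obtain two answers.

*For the standard acceptance tests it cannot.* Theorem 3.4 concerns methods that use exact Hessians at the Newton multipliers and accept a full step whenever the curvature is right and a standard merit or filter test holds (Definition 2.1). Each such method fails from an open set of primal-dual starting points on a polynomial problem. The problem is to project a point onto a line, and its constraint Jacobian is nowhere singular. With another objective we obtain an orbit in closed form, which the published algorithm behind IPOPT [21] follows from its default multipliers (Example 1). The method of [8], with the smallest admissible Hessian shift, fails for a different reason and on an open set of problems (Example 2).

*For the ℓ₂-penalty system it can.* We keep the linear system, the merit function and the multipliers of [8], change two tests, and add an optional third. For $C^2$ data and bounded primal iterates, the possible outcomes are then those of [8], without A4 (Theorem 4.8). For analytic data and a start that violates the equalities, the third test gives more: a bounded penalty parameter implies convergence of the whole inner sequence to a KKT point of $(\mathrm{FP}_\mu)$ (Theorem 4.7). In this case [8] allows degenerate Fritz-John limit points even under A4.

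### 1.1. Related work

The best known failure of IPMs is due to Wächter and Biegler [19]. There the step sizes collapse at an infeasible point. Byrd, Marazzi and Nocedal [6] and Mascarenhas [16] analyze other failures in which steps collapse near a singularity. Andreani, Martínez and Santos [2] show that Newton's method may fail to recognize a degenerate solution. Chamberlain's cycles [7] rely on penalty weights that can decrease. In our main example every step is full, the Jacobian is uniformly regular along the iterates, and the penalty parameter may be monotone.

Bounded Hessians are assumed in the basic analyses of penalty, trust-region and filter methods [13, 4, 10, 20, 8], so our examples do not contradict them. A bound can be enforced by other means: least-squares multipliers when the Jacobian is regular [5], truncated multipliers [12], or a primal-dual penalty function with fixed regularization [11]. Our positive results use none of these devices for the equalities.

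Several tools in Section 4 are borrowed. The quadratic majorant of the Euclidean norm goes back to Weiszfeld's method [23]. Lemma 4.5 is essentially in Behling and Iusem [3], and the splitting of singular values follows the Levenberg–Marquardt analysis of Fan and Yuan [9]. Lemma 4.1 uses the classical finiteness argument for Bautin ideals. For the use of Łojasiewicz's inequality [15] in descent methods, see [1].

Section 2 defines the methods under study. Section 3 constructs the counterexample, and Section 4 presents and analyzes the modified ℓ₂-penalty method. Section 5 gives two further examples, and Section 6 discusses the scope of the results.

## 2. Preliminaries

Norms are Euclidean unless indicated. The columns of $\nabla g$ and $\nabla c$ are the constraint gradients, $C(x)=\operatorname{diag}(c(x))$, and $e$ is the vector of ones. The Lagrangian is $\mathcal L(x,\lambda,y)=f-\lambda^\top c+y^\top g$; we omit $\lambda$ when $m=0$. We write $g^k=g(x^k)$, $J^k=\nabla g(x^k)^\top$, $\mathcal F=\{c\ge0\}$ and $\mathcal F^o=\{c>0\}$. The letter $M$ denotes constants that do not depend on $k$.

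### 2.1. Definitions

A feasible point $x$ *violates the Mangasarian–Fromovitz constraint qualification* (MFCQ) if $\nabla c(x)\lambda=\nabla g(x)y$ for some $(\lambda,y)\ne0$ with $\lambda\ge0$ and $C(x)\lambda=0$.

A point $x\in\mathcal F$ with $g(x)\neq0$ is an *infeasible Fritz-John (FJ) point* if $\nabla c(x)\lambda=\lambda_0\nabla g(x)g(x)$ for some nonzero $(\lambda_0,\lambda)\ge0$ with $C(x)\lambda=0$.

The map $g$ has an *error bound* at a zero $x^*$ if $\operatorname{dist}(x,g^{-1}(0))\le M\|g(x)\|$ near $x^*$. Full column rank of $\nabla g(x^*)$ is sufficient for this, but not necessary.

Now let $m=0$, so that barrier-SQP methods reduce to SQP methods. The *Newton step* $(d^k,y^{k+1})$ at $(x^k,y^k)$ solves

$$H^kd^k+\nabla g(x^k)y^{k+1}=-\nabla f(x^k),\qquad J^kd^k=-g^k,\qquad H^k=\nabla^2_{xx}\mathcal L(x^k,y^k).\tag{2.1}$$

With $x^{k+1}=x^k+d^k$, put

$$\ell_k=\nabla f(x^k)^\top d^k,\qquad q_k=\ell_k+\tfrac12(d^k)^\top H^kd^k,\qquad \Delta f_k=f(x^{k+1})-f(x^k).$$

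Let $\theta_k=\|g^k\|_q$ for a fixed $q\in[1,\infty]$, and let $\|\cdot\|_*$ be the dual norm. Let the model value $m_k$ be either $\ell_k$ or $q_k$. For $\sigma\in(0,1)$ we consider three tests.

**(P)** *Exact penalty.* The method chooses $r_k$ with $r_k\ge\|y^{k+1}\|_*$ or $r_k\theta_k\ge q_k$, and requires
$$\Delta f_k+r_k(\theta_{k+1}-\theta_k)\le\sigma(m_k-r_k\theta_k).$$

**(L)** *Augmented Lagrangian.* The method chooses $r_k\ge0$ and requires $\psi(1)-\psi(0)\le\frac\sigma2\psi'(0)$, where
$$\psi(t)=\mathcal L\big(x^k+td^k,\ y^k+t(y^{k+1}-y^k)\big)+\tfrac{r_k}2\|g(x^k+td^k)\|^2 .$$

**(F)** *Filter or funnel.* We have $\theta_{k+1}<(1-\sigma)\min_{j\le k}\theta_j$, and either $m_k\ge0$ or $\Delta f_k\le\sigma m_k$.

**Definition 2.1.** A method is of *Type N*, with constants $\nu>0$ and $\sigma\in(0,1)$, if the following holds for one of these tests. As long as it has taken only full Newton steps, it moves to $(x^k+d^k,y^{k+1})$ whenever

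- $J^k$ has full rank and $\|d^k\|\le2$;
- $d^\top H^kd\ge\nu\|d\|^2$ for $d=d^k$ and for all $d\in\ker J^k$;
- the test is satisfied.

Nothing is assumed about what the method does otherwise, so backtracking, Hessian shifts, second-order corrections and restoration phases are all allowed.

Test (P) is the Armijo or ratio test of [13, 22] and [17, Chapter 18]. Test (L) is the Armijo test for the merit function of [18]. Test (F) is sufficient for acceptance in [20, 21] with $m_k=\ell_k$, and in [10, 14] with $m_k=q_k$. A trust-region method is covered if its radius exceeds 2 and is not reduced after such steps. Other radii are handled by rescaling $x$.

### 2.2. Motivation and basic results

If the iterates stay in a compact set on which $\nabla g$ has full rank, then (2.1) gives

$$\|y^{k+1}\|\le M\big(1+\|y^k\|\,\|d^k\|\big).\tag{2.2}$$

Hence the multipliers are bounded if $d^k\to0$. The tests above, however, accept long steps that reduce infeasibility.

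To exploit this, take $f=0$ and $g=A(\xi)v$, with $\xi$ scalar and $A$ invertible. Then (2.1) yields

$$v^+=-\Delta\xi\,A^{-1}A'v,\qquad y^+=-\Delta\xi\,A^{-\top}(A')^\top y .$$

For scalar $A$ the two factors agree. For matrices, the products of the factors over two steps have equal determinants, but they can have different eigenvalues. So $v$ can decay while $y$ grows faster still, until the objective no longer influences the step.

The system of [8] replaces the second equation of (2.1) by $g^k+J^kd^k=(\|g^k\|/r_k)\,y^{k+1}$. Therefore

$$\|g^k+J^kd^k\|=\|g^k\|\,\|y^{k+1}\|/r_k .\tag{2.3}$$

Here a large multiplier forces the linearized infeasibility to grow. Section 4 builds on this identity.

## 3. Failure of Type-N methods

### 3.1. The constraints

Let $x=(\xi,v,z)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$. Fix $K\ge2$ and put $a=2K^3$,

$$h(\xi)=-2+\xi+\tfrac12\xi^2+\tfrac13\xi^3-\xi^4,\qquad \omega(\xi)=(1-\xi^4)^4 .$$

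Write $\bar h=h(1-\xi)$ and $\bar\omega=\omega(1-\xi)$. The constraints are

$$\begin{aligned}
g_1&=\omega\,(hv_1+av_2+3z_1^3)+\bar\omega\,v_2/a, & g_3&=\omega\,(hz_1-Kz_2)-\bar\omega\,z_2/K,\\
g_2&=\bar\omega\,(\bar hv_2-av_1+3z_2^3)-\omega\,v_1/a, & g_4&=\bar\omega\,(\bar hz_2+Kz_1)+\omega\,z_1/K .
\end{aligned}\tag{3.1}$$

Let $P_0=0$ and $P_1=(1,0,0,0,0)$.

**Lemma 3.1.** *The Jacobian of $g$ has rank 4 on all of $\mathbb R^5$, and $g^{-1}(0)$ is the line through $P_0$ and $P_1$.*

*Proof.* Young's inequality $|\xi|^j\le(j\xi^4+4-j)/4$ gives $h\le-11/12$. The functions $\omega$ and $\bar\omega$ are nonnegative and have no common zero. The Jacobian with respect to $(v,z)$ is block triangular. Its diagonal blocks have determinants

$$\omega\bar\omega h\bar h+(b\omega+\bar\omega/b)(b\bar\omega+\omega/b)>0,$$

with $b=a$ and $b=K$ respectively. Thus the rank is 4. Moreover, $g_3=g_4=0$ forces $z=0$, and then $g_1=g_2=0$ forces $v=0$. ∎

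The constraints have two symmetries. Let $S(v_1,v_2)=(v_2,-v_1)$, and for $s>0$ define

$$\Gamma x=(1-\xi,Sv,Sz),\quad Q=\operatorname{diag}(S,S),\quad D_sx=(\xi,s^3v,sz),\quad E_s=\operatorname{diag}(s^3,s^3,s,s).$$

Substitution in (3.1) shows that

$$g(\Gamma x)=Qg(x),\qquad g(D_sx)=E_sg(x).\tag{3.2}$$

The map $\Gamma$ is an isometry with $\Gamma^4=\mathrm{id}$, and it commutes with $D_s$. The matrix $Q$ is a signed permutation that commutes with $E_s$.

### 3.2. The Newton iteration

Both $\omega-1$ and $\bar\omega$ are divisible by $\xi^4$. Hence so is $g-G$, where

$$G(x)=\big(hv_1+av_2+3z_1^3,\ \ -v_1/a,\ \ hz_1-Kz_2,\ \ z_1/K\big).$$

**Lemma 3.2.** *Consider the constraints $G=0$ and an objective $f_0(\xi)+\gamma v_1$. Put $W=y_1v_1+y_3z_1$. If $Wh''+f_0''\ne0$, then (2.1) has a unique solution, and the new point is given by*

$$\begin{aligned}
&\Delta\xi=\frac{Wh'-f_0'}{Wh''+f_0''}, && v_1^+=z_1^+=y_1^+=y_3^+=0,\\
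&v_2^+=(6z_1^3-h'\Delta\xi\,v_1)/a, && z_2^+=h'\Delta\xi\,z_1/K,\\
&y_2^+=a(h'\Delta\xi\,y_1+\gamma), && y_4^+=K(18y_1z_1^2-h'\Delta\xi\,y_3).
\end{aligned}\tag{3.3}$$

*The null vector $n$ of $\nabla G^\top$ with first entry 1 satisfies $n^\top Hn=Wh''+f_0''$.*

*Proof.* The linear constraints $G_2$ and $G_4$ give $v_1^+=z_1^+=0$. The linearizations of $G_1$ and $G_3$ then give $v_2^+$ and $z_2^+$.

In the first equation of (2.1), the rows of $v_2$ and $z_2$ give $y_1^+=y_3^+=0$. The rows of $v_1$, $z_1$ and $\xi$ become

$$h'y_1\Delta\xi-y_2^+/a=-\gamma,\qquad h'y_3\Delta\xi-18y_1z_1^2+y_4^+/K=0,\qquad (Wh''+f_0'')\Delta\xi-Wh'=-f_0' .$$

This proves (3.3). Finally, the $v_1$ and $z_1$ entries of $n$ vanish, and so do the $v_2$ and $z_2$ rows of $H$. ∎

**Theorem 3.3.** *Let $g$ be given by (3.1), let $f\in C^2(\mathbb R^5)$ be arbitrary, and let $\eta>0$. There is a nonempty open set of pairs $(x^0,y^0)$ from which the full-step iteration (2.1) is well defined and has the following properties for all $k\ge0$.*

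*(i) The distance from $x^k$ to $P_{k\bmod2}$ is at most $\eta$, and it tends to zero.*

*(ii) $0<\|g^{k+1}\|_q\le(1/K+\eta)\|g^k\|_q$ for every $q\in[1,\infty]$.*

*(iii) Let $n^k$ be a unit vector in $\ker J^k$. There are numbers $w_k\ge1/\eta$, with $w_k\to\infty$, such that*

$$\frac1{w_k}\Big((n^k)^\top H^kn^k,\ (d^k)^\top H^kd^k,\ (y^k)^\top g^k,\ (y^{k+1})^\top g^k,\ (y^{k+1})^\top g^{k+1}\Big)$$

*is within $\eta$ of $(8,10,-13,10,-26)$ in each entry.*

*Proof.* *Step 1: normalization.* To a pair $(x,y)$ with $z_1>0$ and $y_1>0$ assign the *scales* and the *shape*

$$s=z_1,\qquad w=y_1z_1^3,\qquad \zeta=(\hat x,\hat y)=(D_s^{-1}x,\ E_sy/w).$$

Shapes lie in the affine space $\{z_1=y_1=1\}$. Let $\zeta^\circ=(x^\circ,y^\circ)$, where

$$x^\circ=(0,2,0,1,0),\qquad y^\circ=(1,0,6,0).$$

From a shape $\zeta$ near $\zeta^\circ$, take one Newton step with zero objective and apply $(\Gamma,Q)$. Denote the shape of the result by $F(\zeta)$ and its scales by $s^+(\zeta)$ and $w^+(\zeta)$.

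We first compute these maps with $G$ in place of $g$. At $\zeta^\circ$ we have $W=8$, so Lemma 3.2 applies. With $b=(h')^2/h''$ it gives $s^+=b/K$, $w^+=2b^4$ and

$$\xi\mapsto1-\xi-\frac{h'}{h''},\qquad v_1\mapsto\frac{6-bv_1}{2b^3},\qquad y_3\mapsto\frac{18-by_3}{2b^3},\qquad v_2,z_2,y_2,y_4\mapsto0 .$$

Since $h'(0)=h''(0)=1$ and $h'''(0)=2$, the first expression is $O(\xi^2)$, and $b(0)=1$. Hence

$$F(\zeta^\circ)=\zeta^\circ,\qquad s^+(\zeta^\circ)=1/K,\qquad w^+(\zeta^\circ)=2,\tag{3.4}$$

and $F'(\zeta^\circ)$ is triangular with eigenvalues $0$ and $-\frac12$.

The Newton systems for $g$ and $G$ differ by $O(\xi^2)$ and are nonsingular at $\zeta^\circ$. So (3.4) and $F'(\zeta^\circ)$ are the same for $g$. In a suitable norm $|\cdot|$ we therefore have $|F(\zeta)-\zeta^\circ|\le\frac34|\zeta-\zeta^\circ|$ near $\zeta^\circ$.

*Step 2: the objective is a vanishing perturbation.* Let $s_k,w_k,\zeta^k$ be the scales and shape of $(\Gamma^kx^k,Q^ky^k)$. Substitute

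$$x=\Gamma^{-k}D_{s_k}\hat x,\qquad y=w_kQ^{-k}E_{s_k}^{-1}\hat y .$$

By (3.2),

$$\mathcal L(x,y)=w_k\big[\hat f_k(\hat x)+\hat y^\top g(\hat x)\big],\qquad \hat f_k=w_k^{-1}\,f\circ\Gamma^{-k}\circ D_{s_k}.\tag{3.5}$$

Newton's method for $\nabla\mathcal L=0$ is invariant under affine substitutions and under scaling of $\mathcal L$. Iteration $k$ is thus the Newton step from $\zeta^k$ with objective $\hat f_k$.

If $s_k\le1$, the first and second derivatives of $\hat f_k$ near $x^\circ$ are $O(1/w_k)$, uniformly in $k$. Consequently, for $\zeta^k$ near $\zeta^\circ$ and $w_k$ large,

$$|\zeta^{k+1}-\zeta^\circ|\le\tfrac34|\zeta^k-\zeta^\circ|+M/w_k,$$

$$s_{k+1}/s_k=s^+(\zeta^k)+O(1/w_k),\qquad w_{k+1}/w_k=w^+(\zeta^k)+O(1/w_k).$$

Choose $\varepsilon$ small and then $\bar w\ge1/\varepsilon$ large. The conditions

$$|\zeta-\zeta^\circ|<\varepsilon,\qquad 0<s<\varepsilon,\qquad w>\bar w\tag{3.6}$$

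then pass from $k$ to $k+1$, with $s_{k+1}\le\frac34s_k$ and $w_{k+1}\ge\frac32w_k$. They define a nonempty open set of starting pairs. From any of these, $s_k\to0$, $w_k\to\infty$ and $\zeta^k\to\zeta^\circ$.

*Step 3: the estimates.* Statement (i) follows from $x^k=\Gamma^{-k}D_{s_k}\hat x^k$ and $\Gamma P_0=P_1$, $\Gamma P_1=P_0$.

Since $g(x^\circ)=(-1,-2/a,-2,1/K)$, we have

$$Q^kg^k=s_k\big[(0,0,-2,1/K)+O(\varepsilon)\big].$$

Together with $s_{k+1}/s_k=1/K+O(\varepsilon)$, this gives (ii).

By (3.5), the five quotients in (iii) differ by $O(\varepsilon)$ from the corresponding quantities at $\zeta^\circ$ with zero objective. For the first we use the null vector with first entry 1, whose image under $D_{s_k}$ has length $1+O(\varepsilon)$. Lemma 3.2 gives the value $8$. At $\zeta^\circ$ the new multiplier is $y^+=(0,a,0,12K)$. Thus

$$(y^\circ)^\top g(x^\circ)=-13,\qquad (y^+)^\top g(x^\circ)=10 .$$

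By (2.1), $d^\top Hd=(y^+)^\top g(x^\circ)=10$. By (3.2) and (3.4), the last quantity is $2\cdot(-13)$. Taking $\varepsilon$ small relative to $\eta$ completes the proof. ∎

### 3.3. Acceptance of the steps

Consider the problem

$$(\mathrm P_K)\qquad\text{minimize }\tfrac12\|x-KP_1\|^2\quad\text{subject to}\quad g(x)=0 .$$

By Lemma 3.1 its only KKT point is $KP_1$. The multiplier there is zero and the Hessian of the Lagrangian is $I$. There are no infeasible stationary points of $\|g\|^2$.

**Theorem 3.4.** *Let a Type-N method have constants $\nu,\sigma$, and let $K\ge2$ satisfy $K>1/(1-\sigma)$. There is a nonempty open set of pairs $(x^0,y^0)$ from which the method, applied to $(\mathrm P_K)$, takes only full Newton steps. The primal iterates are bounded and $\|y^k\|\to\infty$. The limit points are exactly $P_0$ and $P_1$, and neither is a KKT point.*

*Unless the test is (F) with $m_k=\ell_k$, the same holds for every $C^2$ objective for which $P_0$ and $P_1$ are not KKT points.*

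*Proof.* Apply Theorem 3.3 with $\eta$ small, so that $\kappa=1/K+\eta<1-\sigma$. By (i), $\|d^k\|\le2$ and $|\ell_k|,|\Delta f_k|\le M$, with $M$ independent of $\eta$. By (iii), the curvature conditions of Definition 2.1 hold and $q_k\ge4w_k$. It remains to check the tests.

*Test (P).* Either rule gives $r_k\theta_k\ge4w_k$, because $\|y^{k+1}\|_*\theta_k\ge(y^{k+1})^\top g^k$. Also $m_k\ge-M$. By (ii), the test holds once $(1-\kappa-\sigma)r_k\theta_k\ge2M$. This is true for small $\eta$, since $w_k\ge1/\eta$.

*Test (L).* By (2.1), (ii) and (iii),

$$\psi'(0)=\ell_k+(y^{k+1})^\top g^k-2(y^k)^\top g^k-r_k\|g^k\|^2\ge-r_k\|g^k\|^2,$$

$$\psi(1)-\psi(0)\le-12w_k-\tfrac12(1-\kappa^2)\,r_k\|g^k\|^2 .$$

Since $1-\kappa^2>\sigma$, the test holds.

*Test (F).* The condition on $\theta_{k+1}$ follows from (ii). If $m_k=q_k$, then $m_k>0$ and we are done. Let $m_k=\ell_k$, with the objective of $(\mathrm P_K)$. For odd $k$ we have $\ell_k=K-1+O(\eta)>0$. For even $k$,

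$$\ell_k=-K+O(\eta),\qquad \Delta f_k=-K+\tfrac12+O(\eta),$$

so $\Delta f_k\le\sigma\ell_k$.

By induction the method generates the sequence of Theorem 3.3. The multipliers diverge because $|(y^k)^\top g^k|\to\infty$ while $g^k\to0$. ∎

Since $\nabla g$ has full rank at $P_0$ and $P_1$, even the scaled residual $\|\nabla_x\mathcal L(x^k,y^k)\|/(1+\|y^k\|)$ has a positive lower limit.

## 4. An ℓ₂-penalty IPM with exact Hessians

We return to (NP) and make the following assumptions.

**A1.** $\mathcal F^o$ is nonempty.

**A2.** The function $c$ is $C^2$ on $\mathbb R^n$, and $f,g$ are $C^2$ on an open set containing $\mathcal F$.

**A3.** The primal iterates are bounded.

### 4.1. Inner algorithm

As in [8], let $\Phi_{\mu,r}=\varphi_\mu+r\|g\|$ and $\delta_k=\|g^k\|/r_k$, and compute $(d^k,\lambda^{k+1},y^{k+1})$ from

$$\begin{aligned}
H^kd^k-\nabla c(x^k)\lambda^{k+1}+\nabla g(x^k)y^{k+1}&=-\nabla f(x^k),\\
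U^k\nabla c(x^k)^\top d^k+C(x^k)\lambda^{k+1}&=\mu e,\\
J^kd^k-\delta_ky^{k+1}&=-g^k .
\end{aligned}\tag{4.1}$$

Here $U^k=\operatorname{diag}(u^k)\succ0$. We use the exact Hessian with a shift:

$$H^k=\nabla^2_{xx}\mathcal L(x^k,u^k,y^k)+\rho_kI,\qquad 0\le\rho_k\le M_0\big(1+\|\nabla^2_{xx}\mathcal L(x^k,u^k,y^k)\|\big).\tag{4.2}$$

Put $\hat H^k=H^k+\nabla c(x^k)C(x^k)^{-1}U^k\nabla c(x^k)^\top$. The shift is chosen so that

$$\text{(C-5′)}\qquad \hat H^k+\frac1{2\delta_k}(J^k)^\top J^k\succeq\nu I\ \text{ if }\delta_k>0,\qquad \hat H^k\succeq\nu I\text{ on }\ker J^k\ \text{ if }\delta_k=0 .$$

This is always possible when $M_0\ge\max\{1,\nu\}$. Condition (C-5) of [8] has $1/\delta_k$ in place of $1/(2\delta_k)$. This is our first change.

Eliminating $\lambda^{k+1}$ turns the first row of (4.1) into

$$\hat H^kd^k+\nabla g(x^k)y^{k+1}=-\nabla\varphi_\mu(x^k).\tag{4.3}$$

If $\delta_k>0$, then (C-5′) makes the solution unique. If $\delta_k=0$, then $d^k$ minimizes a strictly convex quadratic on $\ker J^k$. A multiplier exists whatever the rank of $J^k$, and we take the one of least norm.

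Define

$$\Theta_k=(d^k)^\top\hat H^kd^k+\|J^kd^k\|^2/\delta_k .$$

When $\delta_k=0$ we have $g^k=J^kd^k=0$, and terms divided by $\delta_k$ are omitted. From (4.1), (4.3) and (C-5′),

$$\Theta_k=-\nabla\varphi_\mu(x^k)^\top d^k-\frac{(g^k)^\top J^kd^k}{\delta_k}\ \ge\ \nu\|d^k\|^2+\frac{\|J^kd^k\|^2}{2\delta_k}.\tag{4.4}$$

The penalty parameter is raised when all of the following hold:

$$\begin{aligned}
&\text{(C-1)}\ \ g^k\ne0, &&\text{(C-2′)}\ \ \|H^kd^k\|\le\pi,\\
&\text{(C-3)}\ \ \kappa_1\mu e\le C(x^k)\lambda^{k+1}\le\kappa_2\mu e,\quad &&\text{(C-4)}\ \ \|\varpi^k\|<\pi,
\end{aligned}$$

where $\varpi^k=y^{k+1}-r_kg^k/\|g^k\|=J^kd^k/\delta_k$. Our second change is that (C-2′) tests $H^kd^k$ rather than $d^k$.

The step size $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$\begin{aligned}
&\text{T-1:}\quad c(x^k+td^k)>0,\\
&\text{T-2:}\quad \Phi_{\mu,r_k}(x^k+td^k)\le\Phi_{\mu,r_k}(x^k)-\sigma t\Theta_k,\\
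&\text{T-3:}\quad \|g(x^k+td^k)\|\ge\tau\big(\|g^k\|+t\|J^kd^k\|\big).
\end{aligned}$$

Test T-3 is new, and it is void when $\tau=0$. For small $\tau>0$ it is a fraction-to-the-boundary rule for the open set $\{g\ne0\}$. It lets us transfer (2.3) from the linearized constraints to the true ones.

**Throughout this section, $\tau>0$ is allowed only if $g$ is real analytic on $\mathcal F^o$.**

Finally, let $\mathcal R_\mu(x,\lambda,y)=(\nabla_x\mathcal L,\ C(x)\lambda-\mu e,\ g(x))$.

**Algorithm I.** *Inner algorithm for $(\mathrm{FP}_\mu)$.*

*Step 0.* Choose $\epsilon_\mu,\pi,\nu>0$, $\sigma\in(0,\frac12)$, $\beta\in(0,1)$, $\tau\in[0,1)$, $\chi>1$, $M_0\ge\max\{1,\nu\}$, $0<\kappa_1<1<\kappa_2$ and $0<\gamma_{\min}<1<\gamma_{\max}$. Choose $x^0\in\mathcal F^o$, $u^0>0$, $y^0$ and $r_0>0$. For $k=0,1,\dots$ perform Steps 1–4.

*Step 1.* Choose $H^k$ satisfying (4.2) and (C-5′), and solve (4.1).

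*Step 2.* Stop if $\|\mathcal R_\mu(x^k,\lambda^{k+1},y^{k+1})\|\le\epsilon_\mu$ and $\lambda^{k+1}\ge-\epsilon_\mu e$.

*Step 3.* If (C-1), (C-2′), (C-3) and (C-4) hold, set $r_{k+1}=\chi r_k$ and $(x^{k+1},u^{k+1})=(x^k,u^k)$, and skip Step 4.

*Step 4.* Set $r_{k+1}=r_k$ and $x^{k+1}=x^k+t_kd^k$. Let $u_i^{k+1}$ be the projection of $\lambda_i^{k+1}$ onto $[\mu\gamma_{\min}/c_i(x^k),\ \mu\gamma_{\max}/c_i(x^k)]$.

The equality multipliers enter the next Hessian exactly as computed.

We first show that T-3 costs only a bounded number of backtracks.

**Lemma 4.1.** *Let $g$ be real analytic near a compact set $\mathcal C$, and let $\tau,\beta\in(0,1)$. There are $s_0>0$ and an integer $j_0$ with the following property. For all $x\in\mathcal C$ and $d\in\mathbb R^n$, at most $j_0$ of the numbers $t=\beta^j$ with $t\|d\|\le s_0$ violate*

$$\|g(x+td)\|\ge\tau\big(\|g(x)\|+t\|\nabla g(x)^\top d\|\big).$$

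*Proof.* The case $d=0$ is trivial. Otherwise put $n=d/\|d\|$, $s=t\|d\|$, $\gamma(s)=g(x+sn)$ and $a_l=\gamma^{(l)}(0)/l!$. By compactness, it suffices to treat $(x,n)$ near one point.

The ring of analytic germs at that point is Noetherian. Hence, for some $N\ge1$, the components of $(n^\top\nabla)^{N+1}g$ lie in the ideal generated by the components of $(n^\top\nabla)^lg$, $l\le N$. So for small $s$ the function $\gamma$ solves a linear differential system of order $N+1$ with uniformly bounded coefficients. Gronwall's inequality gives $\|\gamma^{(N+1)}(s)\|\le M\max_{l\le N}\|a_l\|$. For small $s\le1$, Taylor's formula then yields

$$\Big\|\gamma(s)-\sum_{l\le N}a_ls^l\Big\|\le Ms\,A(s),\qquad A(s)=\max_{l\le N}\|a_l\|s^l .$$

If $A=0$ there is nothing to prove. Choose $\varepsilon\in(0,1)$ with $1-(N+1)\varepsilon\ge\tau(1+\varepsilon)$, and then $s_0$ with $Ms_0\le\varepsilon$. If all but one of the terms $\|a_l\|s^l$ are at most $\varepsilon A(s)$, then

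$$\|\gamma(s)\|\ge\big(1-(N+1)\varepsilon\big)A(s)\ge\tau\big(\|a_0\|+\|a_1\|s\big),$$

which is the required inequality.

Otherwise two nonzero terms have a ratio in $[\varepsilon,1/\varepsilon]$. That ratio is geometric in $j$, so each pair of terms accounts for at most $1+2\ln\varepsilon/\ln\beta$ values of $j$. ∎

**Lemma 4.2.** *Let $\mathcal C\subset\mathcal F^o$ be compact and let $r>0$. There is $\underline t\in(0,1]$, independent of $H^k$, such that $t_k\ge\underline t$ whenever Step 4 is reached with $x^k\in\mathcal C$ and $r_k=r$. In particular, Algorithm I is well defined under A1 and A2.*

*Proof.* We drop the index $k$. By (4.4), $\nu\|d\|\le\|\nabla\varphi_\mu(x)\|+r\|J\|$, so $d$ is uniformly bounded. Hence, for $t$ below a uniform threshold, the segment $[x,x+td]$ lies in a fixed compact subset of $\mathcal F^o$. For such $t$, test T-1 holds and

$$\Phi_{\mu,r}(x+td)\le\varphi_\mu(x)+t\nabla\varphi_\mu(x)^\top d+r\|g+tJd\|+Mt^2\|d\|^2 .$$

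If $g\ne0$, the arithmetic-geometric mean inequality gives

$$r\|g+tJd\|\le\frac{\|g\|^2+\|g+tJd\|^2}{2\delta}=r\|g\|+t\,\frac{g^\top Jd}{\delta}+t^2\,\frac{\|Jd\|^2}{2\delta}.$$

If $g=0$, the left side vanishes. In both cases (4.4) yields

$$\Phi_{\mu,r}(x+td)-\Phi_{\mu,r}(x)\le-t\Theta+t^2(1+M/\nu)\Theta .$$

So T-1 and T-2 hold for all $t$ below a uniform threshold. If $\tau>0$, lower the threshold so that Lemma 4.1 applies. Then T-3 rejects at most $j_0$ further trial values. ∎

### 4.2. Global convergence of Algorithm I

In this subsection A1–A3 hold and the stopping test in Step 2 is ignored. The first proof follows that of [8, Theorem 3.8], with (C-2′) taking over the role of A4.

**Theorem 4.3.** *If $r_k\to\infty$, some limit point of $\{x^k\}$ is an infeasible FJ point or a feasible point that violates the MFCQ.*

*Proof.* Consider the iterations at which $r_k$ is raised. By (4.1), (C-2′) and (C-4), the vectors

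$$\nabla c(x^k)\lambda^{k+1}-r_k\nabla g(x^k)\frac{g^k}{\|g^k\|}=\nabla f(x^k)+H^kd^k+\nabla g(x^k)\varpi^k$$

are bounded. Divide by $\|(r_k,\lambda^{k+1})\|$ and pass to a subsequence. We obtain $x^*\in\mathcal F$, a unit vector $\bar y=\lim g^k/\|g^k\|$ and $(\bar r,\bar\lambda)\neq0$ such that

$$\nabla c(x^*)\bar\lambda=\bar r\,\nabla g(x^*)\bar y .$$

By (C-3), $\bar\lambda\ge0$ and $C(x^*)\bar\lambda=0$. If $g(x^*)\ne0$, then $\bar y=g(x^*)/\|g(x^*)\|$ and $x^*$ is an infeasible FJ point. Otherwise $x^*$ is feasible and violates the MFCQ. ∎

For the rest of the subsection, suppose that $\{r_k\}$ is bounded. After discarding finitely many iterations we have $r_k=r$ for all $k$, and we write $\Phi=\Phi_{\mu,r}$.

**Lemma 4.4.** *If $\{r_k\}$ is bounded, the iterates lie in a compact subset of $\mathcal F^o$, the sequences $\{u^k\}$ and $\{\lambda^k\}$ are bounded, and*

$$\sum_k\Theta_k<\infty,\qquad d^k\to0,\qquad C(x^k)\lambda^{k+1}\to\mu e,\qquad g^k\to0,\qquad \|H^k\|\le M(1+\|y^k\|).$$

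*Proof.* The values $\Phi(x^k)$ do not increase, and $f,c,g$ are bounded on the iterates. So each $c_i(x^k)$ is bounded away from zero. This gives the compact set. Step 4 then bounds $u^k$, and (4.2) gives the estimate for $H^k$.

By Lemma 4.2 and T-2,

$$\Phi(x^k)-\Phi(x^{k+1})\ge\sigma\underline t\,\Theta_k .\tag{4.5}$$

Hence $\sum\Theta_k<\infty$, and $d^k\to0$ by (4.4). The second row of (4.1) gives the statements about $\lambda^{k+1}$.

Suppose that a subsequence of $\{x^k\}$ tends to $x^*$ with $g(x^*)\ne0$. Along it $x^{k-1}\to x^*$ as well, so $\delta_{k-1}$ and $\delta_k$ are bounded away from zero. Then $y^k=(g^{k-1}+J^{k-1}d^{k-1})/\delta_{k-1}$ is bounded, and therefore $H^kd^k\to0$. Also $\varpi^k=J^kd^k/\delta_k\to0$. All conditions in Step 3 eventually hold on this subsequence, which contradicts $r_k\equiv r$. ∎

**Lemma 4.5.** *Let the $C^2$ map $g$ have an error bound at $x^*$. There is $M$ such that, for $x$ near $x^*$, every singular value of $\nabla g(x)$ is either at least $1/M$ or at most $M\|g(x)\|$.*

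*Proof.* Let $l=\operatorname{rank}\nabla g(x^*)$. After an orthogonal transformation, $g=(g_A,g_B)$, where $\nabla g_A(x^*)$ has $l$ independent columns and $\nabla g_B(x^*)=0$.

For $x$ near $x^*$, let $\bar x$ be a nearest zero of $g$. If $g_A(x)=0$, then

$$\|x-\bar x\|\le M\|g_B(x)-g_B(\bar x)\|\le\tfrac12\|x-\bar x\|,$$

so $g(x)=0$. Near $x^*$ the zero set of $g$ is therefore the manifold $\{g_A=0\}$, of dimension $n-l$. On it $\nabla g$ has rank at most $l$.

The $l$ largest singular values of $\nabla g(x)$ stay away from zero by continuity. The others are at most $\|\nabla g(x)-\nabla g(\bar x)\|\le M\|g(x)\|$. ∎

**Theorem 4.6.** *Suppose that $\{r_k\}$ is bounded and that $g$ has an error bound at every limit point of $\{x^k\}$. Then $\{y^k\}$ and $\{H^k\}$ are bounded, $\mathcal R_\mu(x^k,\lambda^{k+1},y^{k+1})\to0$, and every limit point is a KKT point of $(\mathrm{FP}_\mu)$.*

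*Proof.* The set of limit points is compact, so Lemma 4.5 applies at $x^k$, with a single constant, for all large $k$. Write $y^{k+1}=y'+y''$, where $y'$ is the projection onto the span of the left singular vectors of $J^k$ with singular values at least $1/M$. By the first row of (4.1) and Lemma 4.4,

$$\|y'\|\le M\|\nabla g(x^k)y^{k+1}\|\le M'\big(1+\|y^k\|\,\|d^k\|\big).$$

If $\delta_k>0$, the third row of (4.1) gives

$$\|y''\|\le\frac{\|g^k\|+M\|g^k\|\,\|d^k\|}{\delta_k}=r\big(1+M\|d^k\|\big).$$

If $\delta_k=0$, the small singular values vanish, and $y''=0$ because $y^{k+1}$ has least norm.

Thus (2.2) holds for large $k$. Since $d^k\to0$, the sequence $\{y^k\}$ is bounded, and so is $\{H^k\}$. Hence $\nabla_x\mathcal L(x^k,\lambda^{k+1},y^{k+1})=-H^kd^k\to0$. Lemma 4.4 supplies the other two components of $\mathcal R_\mu$. ∎

For analytic data, T-3 removes the need for any regularity of the constraints. We use Łojasiewicz's inequality [15] in the following form. If $\Lambda$ is real analytic near a compact set and $\Lambda^*\in\mathbb R$, there are $\alpha\in(\frac12,1)$ and $M,\varepsilon>0$ such that

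$$|\Lambda-\Lambda^*|^\alpha\le M\|\nabla\Lambda\|$$

at all points of the set where $|\Lambda-\Lambda^*|<\varepsilon$.

**Theorem 4.7.** *Let $f,c,g$ be real analytic on $\mathcal F^o$, let $\tau>0$, and let $g(x^0)\ne0$. If $\{r_k\}$ is bounded, then $\sum_k\|d^k\|<\infty$, and $\{x^k\}$ converges to a KKT point of $(\mathrm{FP}_\mu)$.*

*Proof.* *Step 1: the multipliers are bounded on at least half of the iterations.* By T-3, $g^k\ne0$ for all $k$. Put $b_k=\max\{1,\|y^k\|/r\}$. By T-3, Lemma 4.2 and (2.3),

$$\|g^{k+1}\|\ge\tau\underline t\,\max\{\|g^k\|,\ \|g^k+J^kd^k\|\}=\tau\underline t\;b_{k+1}\|g^k\| .$$

Multiply these inequalities. Since $\{g^k\}$ is bounded, there is $B>0$ with

$$\sum_{j=1}^k\ln b_j\le Bk\qquad\text{for all }k\ge1.$$

Call $k\ge1$ *good* if $\ln b_k\le8B$ and $\ln b_{k+1}\le8B$. At most $(k+1)/8$ indices $j\le k+1$ have $\ln b_j>8B$, and each of them spoils at most two indices. So for large $k$ at least half of $1,\dots,k$ are good. Over the good indices, $y^k$, $y^{k+1}$, $H^k$ and $\hat H^k$ are bounded.

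*Step 2: a gradient inequality at good iterations.* On $\mathcal F^o\times\mathbb R^p\times\mathbb R$ define the analytic function

$$\Lambda(x,y,s)=\varphi_\mu(x)+y^\top g(x)+\tfrac12s^2\big(r^2-\|y\|^2\big).$$

For good $k$, the points $(x^k,y^{k+1},\sqrt{\delta_k})$ lie in a compact subset of its domain. We have $y^{k+1}=g^k/\delta_k+\varpi^k$ and $\|g^k/\delta_k\|=r$. Together with (4.1) and (4.3), this gives at those points

$$\nabla_x\Lambda=-\hat H^kd^k,\qquad \nabla_y\Lambda=-J^kd^k,\qquad |\partial_s\Lambda|\le\big(r+\|y^{k+1}\|\big)\frac{\|J^kd^k\|}{\sqrt{\delta_k}},$$

$$\Lambda=\Phi(x^k)-\frac{\|J^kd^k\|^2}{2\delta_k}.$$

By (4.4), $\|\nabla\Lambda\|\le M\sqrt{\Theta_k}$ and $|\Lambda-\Phi(x^k)|\le\Theta_k$.

Let $\Phi^*=\lim\Phi(x^k)$ and $V_k=\Phi(x^k)-\Phi^*\ge0$. Apply Łojasiewicz's inequality with $\Lambda^*=\Phi^*$. Since $\Theta_k\to0$, it gives $V_k\le M\Theta_k^{1/(2\alpha)}$ for all large good $k$. By (4.5), these $k$ satisfy

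$$V_k-V_{k+1}\ge V_k^{2\alpha}/M .\tag{4.6}$$

*Step 3: summation.* If some $V_k$ vanishes, then $d^j=0$ for all $j\ge k$, by (4.4) and (4.5). Otherwise $V_k^{1-2\alpha}$ is nondecreasing. By (4.6) and the convexity of $t\mapsto t^{1-2\alpha}$, it grows by at least $(2\alpha-1)/M$ at each large good $k$. Step 1 now gives

$$V_k\le Mk^{-\varkappa},\qquad \varkappa=1/(2\alpha-1)>1 .$$

By (4.4), (4.5) and the Cauchy–Schwarz inequality,

$$\sum_{j=k}^{2k-1}\|d^j\|\le M\sqrt{kV_k}\le M'k^{(1-\varkappa)/2}.$$

Summing over $k=1,2,4,\dots$ shows that $\sum\|d^j\|<\infty$. So $x^k$ converges to some $x^*\in\mathcal F^o$.

Along the good indices, $(\lambda^{k+1},y^{k+1})$ is bounded and $H^kd^k\to0$. By (4.1) and Lemma 4.4, any limit point $(\lambda^*,y^*)$ of these multipliers satisfies $\mathcal R_\mu(x^*,\lambda^*,y^*)=0$. ∎

### 4.3. Overall algorithm

**Algorithm II.** Choose sequences $\mu_j\downarrow0$ and $\epsilon_{\mu_j}\downarrow0$. For $j=0,1,\dots$, run Algorithm I with $\mu=\mu_j$, starting each run after the first from the final data of the previous one.

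**Theorem 4.8.** *Assume A1 and A2, and assume A3 with one bound for all runs. Then one of the following occurs.*

*(A) Some run of Algorithm I does not stop. Its iterates have a limit point that is an infeasible FJ point or a feasible point violating the MFCQ. If $f,c,g$ are analytic on $\mathcal F^o$, $\tau>0$ and $g(x^0)\ne0$, then $r_k\to\infty$ in that run.*

*(B) Every run stops. Each limit point of the final iterates is a KKT point of (NP) or a feasible point violating the MFCQ.*

*Proof.* Suppose that a run does not stop. If $r_k\to\infty$, apply Theorem 4.3. If $\{r_k\}$ is bounded, then $\lambda^{k+1}>0$ for large $k$ by Lemma 4.4, so the residual eventually stays above $\epsilon_\mu$. By Theorem 4.6, the error bound fails at some limit point. That point is feasible and $\nabla g$ is rank deficient there, so it violates the MFCQ.

Under the additional hypotheses in (A), T-3 keeps $g\ne0$ in every run. The proof of Theorem 4.7 shows that, with bounded $r_k$, the residual tends to zero along the good indices. So a run that does not stop has $r_k\to\infty$.

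Now suppose that every run stops, with output $(x^j,\lambda^j,y^j)$. Then $\nabla_x\mathcal L\to0$, $C(x^j)\lambda^j\to0$, $g(x^j)\to0$ and $\lambda^j\ge-\epsilon_{\mu_j}e$. Along a convergent subsequence of $\{x^j\}$, divide by $\|(1,\lambda^j,y^j)\|$ and pass to a further subsequence. If the limiting coefficient of $\nabla f$ is positive, the limit is a KKT point. If it is zero, the limit violates the MFCQ. ∎

## 5. Examples

Both examples are worked out in exact arithmetic. No software was run.

**Example 1 (the filter line search method with default multipliers).** Take (3.1) with $K=2$, so that $a=16$, and let

$$f(x)=-\xi+\tfrac12\xi^2-\tfrac13\xi^3+\xi^4(1-\xi)^4+\omega(\xi)v_1 .$$

This function is coercive on the feasible line. Its slope along the line is $-1$ at both $P_0$ and $P_1$, so neither is a KKT point. Start from $x^0=x^\circ$ with any $y^0$ such that $y^0_1,y^0_3\in[0,1]$.

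This covers $y^0=0$. It also covers the least-squares multiplier used in [21]. For that multiplier, $(y_1,y_3)$ minimizes $(2y_1+y_3-1)^2+256y_1^2+4y_3^2$, which gives $y_1=1/162$ and $y_3=16/81$.

We claim that the Newton iterates are $x^k=\Gamma^{-k}D_{2^{-k}}x^\circ$, that is,

$$(0,2,0,1,0),\quad\big(1,0,\tfrac14,0,\tfrac12\big),\quad\big(0,-\tfrac1{32},0,-\tfrac14,0\big),\ \dots$$

At $\xi=0$, the function $f\circ\Gamma^{-k}$ agrees to second order with $f_0(\xi)+\gamma_kv_1$, where $f_0''(0)=-f_0'(0)=(-1)^k$ and $\gamma_k=\cos(k\pi/2)$. So Lemma 3.2 applies exactly. It gives $\Delta\xi=1$, and hence the next claimed iterate, whenever $W_k+(-1)^k\ne0$.

Put $w_k=8^{-k}(Q^ky^k)_1$ and $w_k'=2^{-k}(Q^ky^k)_3$. Then (3.3) gives

$$W_k=2w_k+w_k',\qquad w_{k+1}=2(w_k+8^{-k}\gamma_k),\qquad w'_{k+1}=18w_k-w_k' .$$

By induction, $w_k$ increases, $w_k\ge2$ for $k\ge1$, and $-1\le w_k'\le18w_k+1$. Also $W_0\ge0$. Thus the reduced curvature $W_k+(-1)^k$ is at least 1 for every $k$. This proves the claim, and it shows that the inertia is always correct.

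By (3.2), $\theta_{k+1}\le\theta_k/2$. For odd $k$ we have $\ell_k=1$. For even $k$,

$$\ell_k=-1-2\cdot8^{-k}\gamma_k\le-\tfrac{31}{32},\qquad \Delta f_k=\ell_k+\tfrac16 .$$

So (F) holds strictly with $m_k=\ell_k$ and $\sigma=\frac13$, which is far more than the default constants of [21] demand. That algorithm therefore accepts every full step. It never uses inertia correction, second-order correction or restoration.

Finally, $w_k\to\infty$ and $w_{k+1}/w_k\to2$, so $w_k'/w_k\to6$. The orbit thus enters the open set (3.6) at a large multiple of 4. From there, parts (i)–(iii) of Theorem 3.3 keep the inertia correct and (F) satisfied. By continuity over the finitely many earlier steps, the failure occurs for all $x^0$ near $x^\circ$, with either zero or least-squares initial multipliers.

**Example 2 (the original ℓ₂-penalty method).** Let $m=0$, $g(x)=x_2e^{x_1}$ and $f(x)=\eta(x_1-1)^2$, with $\eta>0$ small. The gradient $\nabla g$ never vanishes, and the only KKT point is $(1,0)$.

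Apply the inner algorithm of [8] with the values $\sigma=0.1$, $\beta=0.9$, $\nu=10^{-6}$ and $r_0=2$ used there. Use exact Hessians and the smallest shift that satisfies the original condition

$$\tilde H:=H+\nabla g\nabla g^\top/\delta\succeq\nu I .$$

Let $x^0$ be close to the origin, with $g(x^0)\ne0$ and $\delta_0|y^0|\ge1$. We show that $r_k\equiv2$ and that $x^k$ converges to a feasible non-KKT point.

Let $\mathcal B$ be a ball about the origin. Write $o(1)$ for quantities that become uniformly small when we shrink $\mathcal B$, and then $\eta$ and $\|x^0\|$. Suppose that $x\in\frac12\mathcal B$, $0<|g(x)|\le|g(x^0)|$, $\Phi(x)\le\Phi(x^0)$, and that $\zeta=\delta y$ satisfies $|\zeta|\ge1$.

*The direction.* Before shifting,

$$\delta\tilde H=\begin{bmatrix}0&\zeta\\ \zeta&1\end{bmatrix}+o(1)\,|\zeta| .$$

The displayed matrix has an eigenvalue below $-|\zeta|/2$, at distance at least $2|\zeta|$ from the other one. The squared second entry of its unit eigenvector is $\frac12\big(1-(1+4\zeta^2)^{-1/2}\big)>0.27$. After shifting, $\tilde H$ therefore has one eigenvalue of at least $1/\delta$ and one equal to $\nu$. The latter has a unit eigenvector $n$ for which $b=n^\top\nabla g$ satisfies $|b|\ge\frac12$.

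With $s=\operatorname{sign}g$, the step $d=-\tilde H^{-1}(\nabla f+2s\nabla g)$ satisfies $\nu d=-2sb\,n+o(1)$. Put $A=-s\nabla g^\top d$. Then

$$A\ge1/(3\nu),\qquad \|d\|\le3A,\qquad \Theta=(2+o(1))A .$$

Both $|\varpi|=A/\delta$ and the dual residual are large. So the method neither raises $r$ nor stops.

*The step size.* Since $\Phi\ge0$, any $t$ satisfying T-2 has $t\|d\|\le20\,\Phi(x^0)$, so its trial point lies in $\mathcal B$. Put $\vartheta=tA/|g|$. For trial points in $\mathcal B$, test T-2 reads

$$|1-\vartheta|-1\le-(0.1+o(1))\,\vartheta .$$

It holds for $\vartheta\le1.8$ and fails for $\vartheta\ge1.85$. The accepted value therefore lies in $[1.62,1.85]$. Consequently

$$0.6|g|\le|g^+|\le0.9|g|,\qquad \|x^+-x\|\le6|g|,\qquad \delta^+|y^+|\ge0.6\,(A-|g|)\ge1 .$$

By induction, the whole path has length at most $60|g(x^0)|$ and stays in $\frac12\mathcal B$. It converges to a feasible point near the origin, which is not a KKT point.

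These estimates survive perturbations of $f$ and $g$ that are small in $C^2(\mathcal B)$ and, for $f$, uniformly small. So this failure occurs on an open set of problems. The same steps satisfy T-3 for $\tau\le0.2$, and (C-4) never holds. The other two changes would therefore not suffice without (C-5′).

## 6. Concluding remarks

With exact Hessians and Newton multipliers, boundedness of the Hessians does not follow from regularity of the problem, correct inertia and the usual acceptance tests. Those tests admit long steps along which infeasibility decays and the multipliers diverge. In the modified ℓ₂-penalty method with a bounded penalty parameter, (C-5′) forces the steps to vanish. For analytic constraints, (2.3) and T-3 also make each large multiplier raise the infeasibility in proportion, which limits how often this can happen.

The results have the following limits.

- The constraints (3.1) are special, since their zero set contains a line. We do not claim that Theorem 3.4 survives arbitrary perturbations of $g$.
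- Methods that truncate or re-estimate the multipliers at every iteration, or that make the whole Hessian positive definite, are not of Type N. Software may also contain heuristics that the published algorithms do not.
- Section 4 proves no local rate. Checking (C-5′) may need an extra factorization, and a fixed $\tau>0$ rules out superlinear decrease of $\|g\|$.

We do not know whether Theorem 4.7 remains true for $\tau=0$.
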